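# The indexing frontier of well-designed SPARQL queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of well-designed SPARQL queries with AND, OPTIONAL and UNION when the query and the RDF graph $G$ may be preprocessed for an unlimited time, and only the candidate answer arrives later. We introduce a measure called *residual domination width*. A fixed query of width $k$ has indexes with size and lookup time $|G|^{O(k)}$. Conversely, if the exponent is bounded on even one class of unbounded width, then it is bounded on all well-designed queries. Under a version of the exponential time hypothesis that allows preprocessing, every query of width $k\ge 2$ needs exponent $\Omega(k/\log k)$. For UNION-free queries of bounded width, the index is also polynomial in the query. With UNION this fails already at width 1, unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$.

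## 1 Introduction

The evaluation problem for well-designed SPARQL [14] has three inputs: a query $P$, an RDF graph $G$ and a mapping $\mu$. It asks whether $\mu$ is an answer to $P$ over $G$. Romero [16] identified its tractable restrictions. If $\mathrm{FPT}\neq\mathrm{W[1]}$, a recursively enumerable class of queries can be evaluated in polynomial time exactly when it has bounded *domination width*, and the same condition describes fixed-parameter tractability. Thus preprocessing the query makes no new class tractable. Related classifications are due to Mengel and Skritek [13].

RDF graphs are often published once and consulted many times, so it is natural to preprocess the data too. For Boolean conjunctive queries (CQs), the setting of Grohe's theorem [8], this trivialises the problem: one stores the answer. Here the third input gets in the way, as there can be $|G|^{\Omega(|P|)}$ candidate mappings. We therefore ask: *for which classes of well-designed queries can $P$ and $G$ be compiled into a small index that quickly decides whether a given $\mu$ is an answer?*

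We model an index as an arbitrary Boolean circuit, whose size accounts for both space and lookup time. A class is *fpt-indexable* if it has indexes of size $f(P)\cdot|G|^{O(1)}$, and *polynomially indexable* if it has indexes of size $(|P|+|G|)^{O(1)}$. Our answer uses a new measure, *residual domination width*, which disregards the parts of a query that are attached to the rest through few variables. It never exceeds domination width and can be arbitrarily smaller.

Our main result (Theorem 6) is the following. *Unless all CQs over RDF graphs are fpt-indexable, a class of well-designed queries is fpt-indexable if and only if it has bounded residual domination width.* The assumption is necessary, since every class is fpt-indexable if it fails. We do not know how to derive it from $\mathrm{FPT}\ne\mathrm{W[1]}$. It follows from an exponential time hypothesis with preprocessing, which in turn follows from exponentially hard one-way functions with linear-size circuits. Under that hypothesis, the width determines the optimal exponent of each individual query up to a logarithmic factor (Theorems 1 and 5).

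Indexing also separates queries with and without UNION. For UNION-free classes, bounded width gives polynomial indexability (Theorem 2), so the two notions of efficiency coincide under our assumption, as they do in [16]. With UNION they differ, unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$ (Theorem 3).

Our model comes from the theory of compilability [2, 3]. Trade-offs between space and lookup time for CQs were developed in [4, 17], and our indexes use their idea of materialising part of a tree decomposition. Classifications are known for restricted circuits representing the results of joins [1, 18]. We are not aware of one for unrestricted indexes, even for CQs with free variables.

The obstructions behind our lower bounds are, up to the precise notion of well-linkedness, the *linked matchings* that Dell, Roth and Wellnitz [5] introduced to prove hardness of counting. We show that their absence yields a decomposition suitable for indexing, with a linear bound on its width (Lemma 3). We combine this with the minimality argument of [16], the use of cores in [8], rooted grid minors [12], and Marx's method of embedding along flows [11].

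**Organisation.** Section 2 fixes notation and defines indexes. Section 3 introduces the width, constructs the indexes and examines the role of UNION. Section 4 contains the matching lower bounds, and Section 5 some open questions. Lemma 3 is proved in the appendix.

## 2 Preliminaries

We follow [16], but write variables without question marks.

**T-graphs and homomorphisms.** A *t-graph* is a finite set of triples of IRIs and variables. An *RDF graph* $G$ is a t-graph without variables. We write $\mathrm{dom}(G)$ for its set of IRIs and $|G|$ for its number of triples, rounded up to 2 if necessary. A *mapping* is a partial function from variables to IRIs. Two partial functions are *compatible* if they agree wherever both are defined. A *homomorphism* from $S$ to $S'$ is a substitution with domain $\mathrm{vars}(S)$ that sends every triple of $S$ into $S'$.

A *generalised t-graph* is a pair $(S,X)$ with $X\subseteq\mathrm{vars}(S)$. It is a CQ whose free, or *distinguished*, variables are $X$. We write $(S,X)\to(S',X)$ if some homomorphism from $S$ to $S'$ fixes $X$ pointwise, and $\rightleftarrows$ if this holds in both directions. For a mapping $\mu$ with domain $X$, we write $(S,X)\to^\mu G$ if some homomorphism from $S$ to $G$ extends $\mu$.

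**Cores.** The *core* of $(S,X)$ is a pair $(C,X)$ with $C\subseteq S$ inclusion-minimal such that $(S,X)\to(C,X)$. It contains every triple of $S$ whose variables lie in $X$. We use two standard facts. Up to renaming, the core depends only on the $\rightleftarrows$-class of $(S,X)$. Every homomorphism from $(C,X)$ to itself is an automorphism.

**Pattern forests.** A *well-designed pattern tree* (wdPT) is a rooted tree in which each node $n$ carries a t-graph $\mathrm{pat}(n)$, and the nodes containing any given variable form a connected set. We assume the usual normal form: each non-root node has a variable that its parent lacks. *Subtrees* always contain the root, so a subtree of a given wdPT is determined by its variables. For a subtree $\mathcal T$, let $\mathrm{pat}(\mathcal T)$ be the union of its t-graphs. A *child* of $\mathcal T$ is a node outside $\mathcal T$ whose parent is in $\mathcal T$.

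A node $n$ *extends* $\mu$ if some homomorphism from $\mathrm{pat}(n)$ to $G$ is compatible with $\mu$. A mapping $\mu$ is an *answer* to a wdPT over $G$ if, for some subtree $\mathcal T$, it is a homomorphism from $\mathrm{pat}(\mathcal T)$ to $G$ and no child of $\mathcal T$ extends it.

A *well-designed pattern forest* (wdPF) is a set $\mathcal F=\{\mathcal T_1,\dots,\mathcal T_m\}$ of wdPTs. Its answer set $[\![\mathcal F]\!]_G$ is the union of theirs, and $|\mathcal F|$ counts its nodes and triples. Well-designed queries translate into wdPFs in polynomial time, and UNION-free ones into single wdPTs [10, 16]. We identify queries with their forests.

**The t-graphs associated with a subtree.** Let $\mathcal T$ be a subtree of a tree of $\mathcal F$, and let $X=\mathrm{vars}(\mathcal T)$. The *support* of $\mathcal T$ is the set of indices $i$ such that $\mathcal T_i$ has a subtree $\mathcal T(i)$ with variable set $X$. A *children assignment* $\Delta$ selects a child $\Delta(i)$ of $\mathcal T(i)$ for each $i$ in a non-empty subset $\mathrm{dom}(\Delta)$ of the support. Let $S_\Delta$ be the union of $\mathrm{pat}(\mathcal T)$ and the t-graphs $\mathrm{pat}(\Delta(i))$, with their variables outside $X$ renamed apart.

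The assignment is *valid* if $\mathrm{dom}(\Delta)$ contains every $i$ in the support with $(\mathrm{pat}(\mathcal T(i)),X)\to(S_\Delta,X)$. Put
$$\mathbf{GtG}(\mathcal T)=\{(S_\Delta,X)\mid \Delta\text{ is valid}\}.$$
The following lemma is implicit in [16].

**Lemma 1.** *Let $\mu$ be a homomorphism from $\mathrm{pat}(\mathcal T)$ to $G$.*

1. *If $\mu\notin[\![\mathcal F]\!]_G$, then $(S,X)\to^\mu G$ for some $(S,X)\in\mathbf{GtG}(\mathcal T)$.*
2. *If no child of $\mathcal T$ extends $\mu$, then there is no such $(S,X)$.*

*Proof.* For (1), consider the indices $i$ such that $\mu$ is a homomorphism from $\mathrm{pat}(\mathcal T(i))$ to $G$. There is at least one. For each, choose a child $\Delta(i)$ that extends $\mu$. Then $(S_\Delta,X)\to^\mu G$. If $(\mathrm{pat}(\mathcal T(j)),X)\to(S_\Delta,X)$, composition shows that $j$ is one of these indices. Hence $\Delta$ is valid.

For (2), let $\mathcal T$ be a subtree of $\mathcal T_\ell$. Since $\mathrm{pat}(\mathcal T)\subseteq S_\Delta$, every valid $\Delta$ is defined on $\ell$. If $(S_\Delta,X)\to^\mu G$, then $\Delta(\ell)$ extends $\mu$. ∎

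### 2.1 Indexes

Fix $\mathcal F$ and $G$. Only partial maps from $\mathrm{vars}(\mathcal F)$ to $\mathrm{dom}(G)$ can be answers. We encode them with $\lceil\log(|\mathrm{dom}(G)|+1)\rceil$ bits per variable. An *index* is a Boolean circuit of fan-in two that decides $\mu\in[\![\mathcal F]\!]_G$ from the code of $\mu$. Let $\mathrm{idx}(\mathcal F,G)$ be the least size of an index. Define $\mathrm{idx}((S,X),G)$ in the same way for the test $(S,X)\to^\mu G$.

A data structure of $s$ bits with lookup time $t$ gives a circuit of size $(s+t)^{O(1)}$, and a circuit is itself such a data structure. Our results therefore apply to either model.

**Definition 1.** A class $\mathcal C$ of wdPFs is *fpt-indexable* if there are a function $f$ and a constant $c$ with $\mathrm{idx}(\mathcal F,G)\le f(\mathcal F)\,|G|^c$ for all $\mathcal F\in\mathcal C$ and all $G$. It is *polynomially indexable* if the bound can be taken to be $(|\mathcal F|+|G|)^c$. The *index exponent* of $\mathcal F$ is
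$$e(\mathcal F)=\inf\{c\ge1\mid \mathrm{idx}(\mathcal F,G)=O(|G|^c)\}.$$

As the model is non-uniform, we need no computability assumption on $\mathcal C$.

## 3 A condition for indexability

### 3.1 Residual domination width

Suppose that part of a query meets the rest in only a few variables. However hard that part is, we can tabulate it for all values of those variables. Only what is left needs small treewidth.

For a generalised t-graph $(S,X)$, let $\Gamma$ be the graph on *all* of $\mathrm{vars}(S)$ in which two variables are adjacent if they occur in a common triple. Let $Y=\mathrm{vars}(S)\setminus X$. For $D\subseteq Y$, let $N(D)$ be the set of vertices outside $D$ with a neighbour in $D$. This set may contain distinguished variables.

**Definition 2 (Residual treewidth).** The *residual treewidth* $\mathrm{rtw}(S,X)$ is the least $k\ge1$ for which there are a set $U\subseteq Y$ and a tree decomposition of $\Gamma[Y\setminus U]$ of width at most $k$ such that, for every component $D$ of $\Gamma[U]$,

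1. $|N(D)|\le k$, and
2. $N(D)\cap Y$ is contained in a bag.

Bags may be empty. We write $\mathrm{crtw}(S,X)$ for the residual treewidth of the core.

Decompositions that leave out components with small neighbourhoods also occur in [9]. In our variant, distinguished variables count towards the neighbourhoods but not towards the bags.

Restricting $U$ and the bags shows that $\mathrm{rtw}$ does not increase when triples are deleted. Consequently,
$$(S,X)\rightleftarrows(S',X)\quad\text{implies}\quad\mathrm{crtw}(S,X)\le\mathrm{rtw}(S',X).\tag{1}$$
Also, if two t-graphs share no variable outside $X$, the residual treewidth of their union is at most the larger of their residual treewidths.

**Definition 3 (Residual domination width).** The *residual domination width* $\mathrm{rdw}(\mathcal F)$ is the least $k\ge1$ with the following property. For every subtree $\mathcal T$ and every $(S,X)\in\mathbf{GtG}(\mathcal T)$, some $(S',X)\in\mathbf{GtG}(\mathcal T)$ satisfies $(S',X)\to(S,X)$ and $\mathrm{crtw}(S',X)\le k$.

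Requiring $U=\emptyset$ in Definition 2 gives the domination width of [16].

**Example 1.** Let $m\ge3$. Consider two wdPTs, each with root $\{(x_i,p,x_i)\mid i\le m\}$ and one child. We describe the child by a graph. Each edge stands for a triple with its own predicate, so all relevant t-graphs are cores.

- In the first tree, the child is a clique on $y_1,\dots,y_m$ together with the edges $x_iy_i$. Every non-empty $U$ is connected and has $|N(U)|=m$. Hence $\mathrm{rdw}=m-1$.
- In the second, the child has the edges $x_iy_i$ and, for each $i<m$, a clique on $y_i$, $y_{i+1}$ and $m-2$ private variables. Putting the private variables into $U$ gives $\mathrm{rdw}\le2$.

Both trees have domination width $m-1$, and in both the child shares $m$ variables with the root.

**Lemma 2.** *If $\mathrm{crtw}(S,X)\le k$, then $\mathrm{idx}((S,X),G)\le|S|^{O(1)}|G|^{O(k)}$.*

*Proof.* Replace $(S,X)$ by its core, and take $U$ and a tree decomposition as in Definition 2. For each component $D$ of $\Gamma[U]$, define a *view* $V_D$. It consists of the maps $N(D)\to\mathrm{dom}(G)$ that can be extended to $D$ so that every triple with a variable in $D$ is sent into $G$. It has at most $(3|G|)^k$ rows.

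A triple with a variable in $D$ has all its variables in $D\cup N(D)$. Hence $(S,X)\to^\mu G$ if and only if $\mu$ extends to $Y\setminus U$ so that

- all triples without variables in $U$ are sent into $G$, and
- the restriction to each $N(D)$ lies in $V_D$.

The non-distinguished variables of each of these conditions lie in one bag. Given the views, dynamic programming over the decomposition decides them in time $|S|^{O(1)}|G|^{O(k)}$. Convert this algorithm into a circuit and hard-wire everything except $\mu$. ∎

**Theorem 1 (Main upper bound).** *If $\mathrm{rdw}(\mathcal F)\le k$, then $\mathrm{idx}(\mathcal F,G)\le2^{O(|\mathcal F|)}|G|^{O(k)}$ for every $G$.*

*Proof.* By Lemma 1, $\mu$ is an answer if and only if there is a subtree $\mathcal T$ such that $\mu$ is a homomorphism from $\mathrm{pat}(\mathcal T)$ to $G$ and no $(S,X)\in\mathbf{GtG}(\mathcal T)$ satisfies $(S,X)\to^\mu G$. By Definition 3, it suffices to test the members with $\mathrm{crtw}\le k$. There are $2^{O(|\mathcal F|)}$ subtrees and children assignments, and Lemma 2 provides a circuit for each test. ∎

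### 3.2 Patterns without UNION

For a single tree, the exponential factor can be removed. We adapt the comparison of domination width with branch treewidth in [16].

**Proposition 1.** *Let $\mathcal F$ be a single wdPT with $\mathrm{rdw}(\mathcal F)\le k$. For every subtree $\mathcal T$ and every child $n$ of $\mathcal T$,*
$$\mathrm{crtw}(\mathrm{pat}(\mathcal T)\cup\mathrm{pat}(n),\mathrm{vars}(\mathcal T))\le k.$$

*Proof.* We use induction on the number of nodes outside $\mathcal T$. Let $R=\mathrm{pat}(\mathcal T)$ and $X=\mathrm{vars}(\mathcal T)$. Up to renaming, $\mathbf{GtG}(\mathcal T)$ consists of the pairs $(R\cup\mathrm{pat}(n'),X)$, where $n'$ is a child. So for some child $n'$, the t-graph $R'=R\cup\mathrm{pat}(n')$ satisfies
$$\mathrm{crtw}(R',X)\le k\quad\text{and}\quad(R',X)\to(R\cup\mathrm{pat}(n),X).$$
If $n'=n$, we are done.

Otherwise, let $X'=\mathrm{vars}(R')$. Write the core of $(R',X)$ as $(R\cup Q',X)$ with $Q'\subseteq\mathrm{pat}(n')$. Write the core of $(R'\cup\mathrm{pat}(n),X')$ as $(R'\cup Q,X')$ with $Q\subseteq\mathrm{pat}(n)$. The induction hypothesis, applied to $\mathcal T$ with $n'$ added, gives $\mathrm{rtw}(R'\cup Q,X')\le k$.

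By the connectedness condition, no variable of $n$ outside $X$ occurs in $R'$. Thus $(R\cup Q,X)$ and $(R'\cup Q,X')$ have the same non-distinguished variables, occurring in the same triples. Hence $\mathrm{rtw}(R\cup Q,X)\le k$, and so $\mathrm{rtw}(R\cup Q'\cup Q,X)\le k$. Finally,
$$(R\cup\mathrm{pat}(n),X)\rightleftarrows(R'\cup\mathrm{pat}(n),X)\rightleftarrows(R'\cup Q,X)\rightleftarrows(R\cup Q'\cup Q,X).$$
In the first and last steps, one direction is an inclusion. The other extends the relevant homomorphism from $R'$ by the identity on the remaining variables. Now apply (1). ∎

**Theorem 2.** *If $\mathcal F$ is a single wdPT with $\mathrm{rdw}(\mathcal F)\le k$, then $\mathrm{idx}(\mathcal F,G)\le|\mathcal F|^{O(1)}|G|^{O(k)}$ for every $G$.*

*Proof.* For each non-root node $n$, let $\mathcal B_n$ be the path from the root to the parent of $n$. Use Proposition 1 and Lemma 2 to build an index for $(\mathrm{pat}(\mathcal B_n)\cup\mathrm{pat}(n),\mathrm{vars}(\mathcal B_n))$.

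Given $\mu$, compute the largest subtree $\mathcal T$ whose variables lie in $\mathrm{dom}(\mu)$. Reject unless it exists, its variable set is $\mathrm{dom}(\mu)$, and $\mu$ sends $\mathrm{pat}(\mathcal T)$ into $G$. A child $n$ shares with $\mathcal T$ only variables of its parent. So the index for $n$, applied to the restriction of $\mu$, decides whether $n$ extends $\mu$. Accept if no child does. ∎

### 3.3 The price of UNION

In [16], a pebble game handles exponentially many children assignments at once, without finding out which of them dominate. Indexing is unlikely to admit such a shortcut.

**Theorem 3.** *If the class of wdPFs of residual domination width 1 is polynomially indexable, then $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$. This holds even if indexes are required only over one fixed RDF graph with eight triples.*

*Proof.* Let $L\in\mathrm{NP}\cap\mathrm{coNP}$ and $m\ge1$. Take NAND circuits $A$ and $A'$ of size $m^{O(1)}$, with $m$ input bits and further witness bits, such that $A(b,\cdot)$ is satisfiable iff $b\in L$, and $A'(b,\cdot)$ is satisfiable iff $b\notin L$. Using IRIs $0,1,\mathsf{is},\mathsf{bit},\mathsf{eq}$, put
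$$M=\{(a,a',\mathrm{NAND}(a,a'))\mid a,a'\in\{0,1\}\}\cup\{(0,\mathsf{is},\mathsf{bit}),(1,\mathsf{is},\mathsf{bit})\},$$
$$G=M\cup\{(0,\mathsf{eq},0),(1,\mathsf{eq},1)\}.$$

For variables $\bar x=x_1,\dots,x_m$, define a t-graph $S_A(\bar x)$ as follows. Represent the output gate of $A$ by the IRI $1$, and every other gate, input bit and witness bit by a new variable. Include

- $(w,\mathsf{is},\mathsf{bit})$ for each new variable $w$,
- $(u,v,w)$ for each gate $w$ with inputs $u,v$, and
- $(x_i,\mathsf{eq},u_i)$, where $u_i$ represents the $i$-th input bit.

Then $S_A(\bar x)$ maps to $G$ with $\bar x\mapsto b$ exactly when $b\in\{0,1\}^m$ and $A(b,\cdot)$ is satisfiable. In that case it also maps, fixing $\bar x$, into
$$E_b=M\cup\{(x_i,\mathsf{eq},b_i)\mid i\le m\}.$$
The same statements hold for $A'$. Let $\bar x'$ be new variables, and put
$$R=M\cup\{(x_i,\mathsf{is},\mathsf{bit})\mid i\le m\},\qquad Q=S_A(\bar x),\qquad K=S_A(\bar x')\cup S_{A'}(\bar x').$$
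The t-graph $K$ asserts that some word is both in $L$ and outside it, so it has no homomorphism to $G$.

The forest $\mathcal F_m$ consists of the following trees.

- $\mathcal T_0$ has root $R$ and two children, $Q$ and $K$.
- For $1\le i\le m$, the tree $\mathcal T_i$ has root $R$ and two children $C_i^0,C_i^1$. Here $C_i^a=\{(x_i,\mathsf{eq},a),(w_i^a,\mathsf{is},\mathsf{bit})\}$, with $w_i^a$ new.
- $\mathcal T_{m+1}$ is the single node $R\cup K$.

**The width is 1.** Consider a subtree $\mathcal T$ and a valid $\Delta$. If $\Delta$ does not select $Q$, then no triple of $S_\Delta$ contains both a distinguished and a non-distinguished variable. Taking $U=Y$ gives residual treewidth 1.

Suppose that $\Delta$ selects $Q$. Then $\mathrm{pat}(\mathcal T)$ is $R$ or $R\cup K$. The second case is impossible, since validity would require $\Delta$ to select a child of $\mathcal T_{m+1}$. In the first case, $X=\{x_1,\dots,x_m\}$, and the valid assignments are those with domain $\{0,\dots,m\}$. Up to renaming, they yield $R_b\cup Q$ and $R_b\cup K$ for $b\in\{0,1\}^m$, where
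$$R_b=R\cup\textstyle\bigcup_iC_i^{b_i}\supseteq E_b.$$
If $b\in L$, then $(R_b\cup Q,X)\rightleftarrows(R_b,X)$, so $\mathrm{crtw}(R_b\cup Q,X)=1$. If $b\notin L$, then $(R_b\cup K,X)\to(R_b\cup Q,X)$: send $\bar x'$ to $\bar x$, the first half of $K$ onto $Q$, and the second half into $E_b$. Hence $\mathrm{rdw}(\mathcal F_m)=1$.

**An index decides $L$.** Let $\mu_b$ send $\bar x$ to $b\in\{0,1\}^m$. It is not an answer to $\mathcal T_i$ for $1\le i\le m$, since $C_i^{b_i}$ extends it. It has the wrong domain for $\mathcal T_{m+1}$. It is an answer to $\mathcal T_0$ iff $Q$ does not extend it, that is, iff $b\notin L$. As $|\mathcal F_m|=m^{O(1)}$, polynomial indexes give $L\in\mathrm{P/poly}$. ∎

## 4 Matching lower bounds

If $\mathrm{NP}\subseteq\mathrm{P/poly}$, every class is polynomially indexable, so lower bounds need an assumption. We consider two.

**(H0)** There is no constant $c$ such that every fixed generalised t-graph $(S,X)$ satisfies $\mathrm{idx}((S,X),G)=O(|G|^c)$.

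**(H1)** There is an $\varepsilon>0$ such that, for infinitely many $m$, some 3-CNF formula $\varphi(\bar a,\bar z)$ with at most $m$ clauses has the following property: every circuit computing $\bar a\mapsto\exists\bar z\,\varphi(\bar a,\bar z)$ has size at least $2^{\varepsilon m}$.

Hypothesis (H1) is an exponential time hypothesis in which the formula may be preprocessed and a partial assignment arrives later. It holds if some functions $g_m:\{0,1\}^m\to\{0,1\}^m$ have circuits of size $O(m)$ but need circuits of size $2^{\Omega(m)}$ to be inverted in the worst case. Indeed, "$g_m(z)=y$ and $z\le u$ bitwise" can be expressed by $O(m)$ clauses with auxiliary variables. A circuit that decides satisfiability given $(y,u)$ finds a preimage of $y$ in $m$ calls, by lowering the bits of $u$ one at a time. Goldreich's function [7] with constant locality is a standard candidate.

### 4.1 Hardness results and the characterisation

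**Theorem 4 (Main hardness).** *If some class of wdPFs of unbounded residual domination width is fpt-indexable, then (H0) fails. If (H0) fails, then the class of all wdPFs is fpt-indexable.*

**Theorem 5.** *Assume (H1). There is a $\delta>0$ such that every wdPF $\mathcal F$ with $\mathrm{rdw}(\mathcal F)=k\ge2$ has $e(\mathcal F)\ge\delta k/\log k$.*

Theorem 1 gives $e(\mathcal F)=O(k)$, so Theorem 5 is tight up to the logarithm. Example 1 provides forests of arbitrarily large width, so Theorems 4 and 5 also show that (H1) implies (H0). Before proving them, we derive the characterisation.

**Theorem 6 (Main).** *Assume (H0). For every class $\mathcal C$ of wdPFs, the following are equivalent:*

1. *$\mathcal C$ is fpt-indexable.*
2. *$\mathcal C$ has bounded residual domination width.*

*If $\mathcal C$ is UNION-free, both are equivalent to polynomial indexability of $\mathcal C$.*

*Proof.* Theorem 4 gives (1)⇒(2), and Theorem 1 gives (2)⇒(1). Polynomial indexability implies (1). For UNION-free classes it follows from (2) by Theorem 2. ∎

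Thus, under (H0), whenever any data structure makes a class fpt-indexable, so does storing $G$ together with views of bounded arity.

### 4.2 Two ingredients

Let $(S,X)$, $\Gamma$ and $Y$ be as in Section 3.1, and let $H=\Gamma[Y]$. A *separation* is a pair $(A,B)$ with $A\cup B=Y$ and no edge between $A\setminus B$ and $B\setminus A$. Its *order* is $|A\cap B|$. A set $I\subseteq Y$ is *well-linked* if every separation satisfies
$$|A\cap B|\ge\min(|I\cap A|,|I\cap B|).$$
A *linked matching* of size $r$ consists of disjoint edges $x_1y_1,\dots,x_ry_r$ of $\Gamma$, with $x_i\in X$ and $y_i\in Y$, such that $\{y_1,\dots,y_r\}$ is well-linked. Our first ingredient is proved in the appendix.

**Lemma 3.** *Let $r\ge1$. If $\mathrm{rtw}(S,X)>8r$, then $(S,X)$ has a linked matching of size $r$.*

Call $(S,X)\in\mathbf{GtG}(\mathcal T)$ *minimal* if $(S',X)\to(S,X)$ implies $(S,X)\to(S',X)$ for all $(S',X)\in\mathbf{GtG}(\mathcal T)$. The core of a minimal member is a *critical core* of $\mathcal F$. Every member receives a homomorphism from a minimal one. So if all critical cores have residual treewidth at most $8r$, then $\mathrm{rdw}(\mathcal F)\le8r$. With Lemma 3, we obtain:

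(†) *If $\mathrm{rdw}(\mathcal F)>8r$, some critical core of $\mathcal F$ has a linked matching of size $r$.*

The second ingredient lets a critical core simulate a constraint system. The RDF graph will depend only on the system, and all input values will be supplied through $\mu$.

A *constraint system* $\Phi$ has a finite non-empty set $V$ of variables, a set $V_0\subseteq V$ of *inputs*, a finite domain $\Omega$ with $|\Omega|\ge2$, and a set of constraints. Each constraint has a non-empty *scope* contained in $V$ and a set of allowed assignments to that scope. The *extension function* of $\Phi$ decides whether a given $\alpha:V_0\to\Omega$ extends to a solution.

An *embedding* of $\Phi$ into $(C,X)$ assigns a set $L(u)\subseteq V$ to each $u\in\mathrm{vars}(C)$. With $Y=\mathrm{vars}(C)\setminus X$, we require:

- **(E1)** For each $v\in V$, the set $Y_v=\{y\in Y\mid v\in L(y)\}$ is non-empty and connected.
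- **(E2)** Each scope is contained in $L(y)$ for some $y\in Y$.
- **(E3)** $L(x)\subseteq V_0$ for all $x\in X$. Each $v\in V_0$ lies in $L(x)$ for some $x\in X$ with a neighbour in $Y_v$.

The *load* of the embedding is $\max_u|L(u)|$.

**Lemma 4.** *Suppose that $\Phi$ embeds with load at most $q$ into a critical core $(C,X)$ of $\mathcal F$. Then there is an RDF graph $G$ with $|G|\le|C|\,|\Omega|^{3q}$ such that the extension function of $\Phi$ has a circuit of size*
$$\mathrm{idx}(\mathcal F,G)+|\mathcal F|^{O(1)}|\Omega|^{O(q)}.$$

*Proof.* Let $(C,X)$ be the core of the minimal member $(S_\Delta,X)$ of $\mathbf{GtG}(\mathcal T)$.

**The construction.** A *state* of $u\in\mathrm{vars}(C)$ is a map $a:L(u)\to\Omega$. If $u\in Y$, we also require that $a$ satisfy every constraint whose scope lies in $L(u)$. For each state take a new IRI $\langle u,a\rangle$, not occurring in $\mathcal F$. For each triple $\tau\in C$ and each choice of pairwise compatible states $a_u$ for its variables, put into $G$ the triple obtained from $\tau$ by the substitution $u\mapsto\langle u,a_u\rangle$. The bound on $|G|$ is immediate.

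For $\alpha:V_0\to\Omega$, define $\mu$ on $X$ by $\mu(x)=\langle x,\alpha|_{L(x)}\rangle$. Since $\mathrm{pat}(\mathcal T)\subseteq C$, this is a homomorphism from $\mathrm{pat}(\mathcal T)$ to $G$. Each $\mu(x)$ depends on at most $q$ values of $\alpha$, so a circuit of size $|\mathcal F|^{O(1)}|\Omega|^{O(q)}$ computes the code of $\mu$. It remains to show that
$$\mu\notin[\![\mathcal F]\!]_G\iff(C,X)\to^\mu G\iff\alpha\text{ extends to a solution.}$$

Let $\pi$ send $\langle u,a\rangle$ to $u$ and fix all other IRIs. It sends each triple of $G$ to the triple of $C$ from which it arose. Hence, for every $S$ that uses only IRIs of $\mathcal F$,
$$(S,X)\to^\mu G\quad\text{implies}\quad(S,X)\to(C,X)\to(S_\Delta,X).\tag{2}$$

**The first equivalence.** Suppose that $\mu\notin[\![\mathcal F]\!]_G$. Lemma 1 gives $(S,X)\in\mathbf{GtG}(\mathcal T)$ with $(S,X)\to^\mu G$. By (2) and minimality, $(S_\Delta,X)\to(S,X)$. Hence $(C,X)\to^\mu G$.

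Conversely, suppose that $(C,X)\to^\mu G$, so that $(S_\Delta,X)\to^\mu G$. If $\mu$ is a homomorphism from the t-graph of a subtree of $\mathcal T_i$ to $G$, that subtree is $\mathcal T(i)$. By (2) and validity, $i\in\mathrm{dom}(\Delta)$. Then the child $\Delta(i)$ extends $\mu$. So $\mu$ is not an answer to any tree.

**The second equivalence.** A solution $h$ extending $\alpha$ gives the homomorphism $u\mapsto\langle u,h|_{L(u)}\rangle$.

Conversely, let $g$ witness $(C,X)\to^\mu G$. Since $(C,X)$ is a core, $\pi\circ g$ is an automorphism. Replacing $g$ by $g\circ(\pi\circ g)^{-1}$, we may assume that $g(u)=\langle u,a_u\rangle$ for every $u$. For $\tau\in C$, the triple $g(\tau)$ must have arisen from $\pi(g(\tau))=\tau$. Therefore adjacent variables have compatible states.

By (E1), the states $a_y$ with $y\in Y_v$ give $v$ a common value $h(v)$. By (E2), $h$ is a solution. By (E3), it extends $\alpha$. ∎

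### 4.3 Proof of Theorem 4

We recall the rooted grid theorem. Consider the pairs $(A,B)$ of edge-disjoint subgraphs with union $H$ and fewer than $\theta$ common vertices. A *tangle of order $\theta$* is a set of such pairs that contains one of $(A,B)$ and $(B,A)$ for each of them. In addition, no three first components may have union $H$, and no first component may contain all vertices.

**Fact 1** ([12, statement 1.2]). *For every $t\ge1$ there is a $\theta\ge t$ with the following property. Suppose that $H$ has a tangle of order $\theta$ and a set $Z$ of $t$ vertices, and that every $(A,B)$ in the tangle with $Z\subseteq V(A)$ has at least $t$ common vertices. Then $H$ has a $(t\times t)$-grid minor in which each branch set of the first column contains a vertex of $Z$.*

We apply it to a well-linked set, as in [5]. Let $I$ be well-linked with $|I|=3\theta$. Take the pairs with fewer than $\theta$ common vertices and $|I\cap V(A)|<\theta$. They form a tangle: the first condition follows from well-linkedness, and the other two from $|I|=3\theta$. For these pairs $|I\cap V(B)|>2\theta$, so well-linkedness shows that every $t$-element set $Z\subseteq I$ satisfies the hypothesis of Fact 1.

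Let $B_i$ be the union of the branch sets in row $i$ and column $i$ of the resulting minor. The sets $B_1,\dots,B_t$ are connected and pairwise intersecting, and each vertex lies in at most two of them. Moreover, there are distinct $y_1,\dots,y_t\in I$ with $y_i\in B_i$.

**The reduction.** Suppose that $\mathcal C$ has unbounded width and is fpt-indexable with exponent $c$. Fix any generalised t-graph $(S_0,X_0)$. Triples without variables can be checked during preprocessing. So we may assume that $S_0=\{\tau_1,\dots,\tau_t\}$, where $t\ge1$ and every $\tau_i$ has a variable.

By (†), some $\mathcal F\in\mathcal C$ has a critical core $(C,X)$ with a linked matching of size $3\theta$. Obtain $B_i$ and $y_i$ as above, and let $x_i$ be the partner of $y_i$ in the matching.

For an RDF graph $G_0$, let $\Phi$ have variables $\mathrm{vars}(S_0)$, inputs $X_0$ and domain $\mathrm{dom}(G_0)$, padded to size two if necessary. Its constraints say that each $\tau_i$ is sent into $G_0$. Put
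$$L(y)=\bigcup_{i:\,y\in B_i}\mathrm{vars}(\tau_i)\quad(y\in Y),\qquad L(x_i)=\mathrm{vars}(\tau_i)\cap X_0\quad(i\le t),$$
and $L(x)=\emptyset$ for the other $x\in X$. Each $Y_v$ is a union of pairwise intersecting connected sets, so (E1) holds. Conditions (E2) and (E3) are witnessed by $y_i$ and $x_i$. The load is at most 6.

The forest $\mathcal F$ does not depend on $G_0$. Lemma 4 therefore gives
$$\mathrm{idx}((S_0,X_0),G_0)=O\big(|G_0|^{18c+O(1)}\big),$$
with an exponent independent of $(S_0,X_0)$. Thus (H0) fails.

For the second assertion, suppose that (H0) fails. Use the circuit from the proof of Theorem 1, now testing all members of each $\mathbf{GtG}(\mathcal T)$ with the assumed indexes. Its exponent does not depend on $\mathcal F$. ∎

### 4.4 Proof of Theorem 5

Following Marx [11], we replace the grid by a flow. We use the approximate max-flow min-cut theorem for vertex capacities.

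**Fact 2** ([6]; see [11] for this form). *There is a constant $c_0$ with the following property. Let $I$ be a set of $r\ge2$ vertices of a graph, and suppose that every separation satisfies $|A\cap B|\ge\gamma\,|I\cap A|\,|I\cap B|$. Then $\gamma/(c_0\log r)$ units of flow can be sent simultaneously between all ordered pairs of distinct vertices of $I$, with at most one unit using each vertex.*

Since $e(\mathcal F)\ge1$, we may assume $k>16$ by choosing $\delta$ small. Let $r=\lceil k/8\rceil-1\ge2$. By (†), some critical core $(C,X)$ has a linked matching $x_1y_1,\dots,x_ry_r$.

Fact 2 applies to $\{y_1,\dots,y_r\}$ in $H$ with $\gamma=1/r$. Normalising the flows gives, for all $i,j$, a distribution on paths from $y_i$ to $y_j$. For $i=j$ we take the one-vertex path. If $i$ and $j$ are uniform and independent, the random path contains any given vertex with probability at most
$$p=c_1\frac{\log r}{r},$$
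where $c_1$ is an absolute constant, chosen so that also $p\ge1/r$.

Let $\varphi(\bar a,\bar z)$ be a 3-CNF formula with at most $m$ clauses. Give each occurrence of a variable its own copy, and join the copies of each variable by a chain of equality constraints. Declare one copy of each occurring variable of $\bar a$ an input. This yields a system $\Phi$ over $\{0,1\}$ whose extension function is $\exists\bar z\,\varphi$. It has at most $3m$ variables. Each lies in between one and three scopes, and each scope has at most three variables.

Choose independent uniform indices $i(v),i(\kappa)\in\{1,\dots,r\}$ for all variables $v$ and constraints $\kappa$. For each of the at most $9m$ pairs $(v,\kappa)$ with $v$ in the scope of $\kappa$, independently sample a path from $y_{i(v)}$ to $y_{i(\kappa)}$. Put $v$ into $L(y)$ for every $y$ on this path. Also put each input $v$ into $L(x_{i(v)})$.

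All paths of $v$ contain $y_{i(v)}$, which gives (E1) and (E3). All paths of $\kappa$ contain $y_{i(\kappa)}$, which gives (E2).

Fix $u\in\mathrm{vars}(C)$. Then $|L(u)|$ is bounded by a sum of at most $9m$ indicator variables, each of mean at most $p$. Each indicator is independent of all but at most four of the others, so the sum has variance at most $45m$. By Chebyshev's inequality,
$$\Pr\big[\,|L(u)|>10pm\,\big]\le\frac{45}{p^2m}.$$
As $C$ is fixed, a union bound gives an embedding of load at most $10pm$ for all sufficiently large $m$.

Suppose that $\mathrm{idx}(\mathcal F,G)=O(|G|^c)$ with $c\ge1$. By Lemma 4, $\exists\bar z\,\varphi$ has a circuit of size $O(2^{c_2cpm})$, where $c_2$ is absolute and the hidden constant does not depend on $\varphi$ or $m$. Hypothesis (H1) forces $c_2cp\ge\varepsilon$. Hence
$$c\ge\frac{\varepsilon r}{c_1c_2\log r}=\Omega\!\left(\frac{k}{\log k}\right).\qquad∎$$

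## 5 Conclusions

Under the necessary assumption (H0), residual domination width describes exactly which classes of well-designed queries are fpt-indexable. Under (H1), it also gives the index exponent of each query up to a logarithmic factor.

Two questions remain. First, which classes with UNION are *polynomially* indexable? By Theorem 3, bounded width is not enough unless $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$. Second, does (H0) follow from a non-uniform version of $\mathrm{FPT}\ne\mathrm{W[1]}$? The difficulty is that a mapping carries only $O(|\mathcal F|\log|G|)$ bits, far too few to describe an instance of the clique problem on $|G|$ vertices.

## 6 Appendix

### 6.1 Proof of Lemma 3

Assume that $(S,X)$ has no linked matching of size $r$, and let $K=2r$. We show that $\mathrm{rtw}(S,X)\le4K$. The proof adapts two tools of Robertson and Seymour [15]: uncrossing separations in a tangle, and building a tree decomposition from balanced separators. The difference is that a set without a balanced separator need not stop the construction, because it can be cut off from $X$.

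**Claim 1.** *For every $W\subseteq Y$ with $|W|=3K$, there is a set $Z\subseteq X\cup Y$ with $|Z|<K$ such that every component $J$ of $H-Z$ satisfies $|J\cap W|\le2K$ or $N(J)\subseteq Z$.*

*Proof.* Suppose that some separation $(A,B)$ of order less than $K$ has at least $K$ vertices of $W$ in each of $A$ and $B$. Then $Z=A\cap B$ works, since each component of $H-Z$ avoids $A$ or avoids $B$.

Otherwise, let $\mathcal S$ be the set of separations $(A,B)$ of order less than $K$ with $|A\cap W|<K$. Every separation of order less than $K$, or its reverse, lies in $\mathcal S$. Call $I\subseteq Y$ *free* if $|I\cap A|\le|A\cap B|$ for all $(A,B)\in\mathcal S$. Subsets of free sets are free, and free sets of size at most $K$ are well-linked.

Take a largest, possibly empty, matching $x_1y_1,\dots,x_sy_s$ between $X$ and $Y$ such that $I=\{y_1,\dots,y_s\}$ is free. By assumption, $s<r$. Among the separations $(A,B)\in\mathcal S$ of order at most $s$ with $I\subseteq A$, choose one with $A$ maximal. There is at least one, namely $(I,Y)$.

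We show that no $x\in X\setminus\{x_1,\dots,x_s\}$ has a neighbour $y\in Y\setminus A$. Suppose it does. Then $I\cup\{y\}$ is not free, while $I$ is. So some $(A',B')\in\mathcal S$ satisfies
$$y\in A'\quad\text{and}\quad|A'\cap B'|=|I\cap A'|\le s.$$
The orders of the separations $(A\cap A',B\cup B')$ and $(A\cup A',B\cap B')$ add up to
$$|A\cap B|+|A'\cap B'|\le2s<K.$$
The first lies in $\mathcal S$. As $I$ is free and $I\subseteq A$, its order is at least $|I\cap A'|=|A'\cap B'|$. So the second has order at most $s$.

The second also lies in $\mathcal S$. Otherwise its reverse would, and $W$ would be covered by $A$, $A'$ and $B\cap B'$, each containing fewer than $K$ of its vertices. Since $y\in A'\setminus A$, this contradicts the maximality of $A$.

Put $Z=(A\cap B)\cup\{x_1,\dots,x_s\}$, so that $|Z|\le2s<K$. A component $J$ of $H-Z$ is contained in $A$ or disjoint from it. In the first case, $|J\cap W|<K$. In the second, $N(J)\subseteq Z$. ∎

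For $D\subseteq Y$, write $\partial D=N(D)\cap Y$. The lemma is the case $D=Y$ of the next claim.

**Claim 2.** *Let $D\subseteq Y$ with $|\partial D|<3K$. There are a set $U\subseteq D$ and a tree decomposition of $H[(D\setminus U)\cup\partial D]$ such that:*

- *all bags have size at most $4K$, and one contains $\partial D$;*
- *every component $D^*$ of $H[U]$ has $|N(D^*)|\le4K$, and $\partial D^*$ is contained in a bag.*

*Proof.* We use induction on $|D|$. If $|D\cup\partial D|\le3K$, take $U=\emptyset$ and a single bag.

Otherwise, choose $W$ with $\partial D\subseteq W\subseteq D\cup\partial D$ and $|W|=3K$. It meets $D$. Take $Z$ from Claim 1, and create the root bag $\beta=W\cup(Z\cap D)$, which has size less than $4K$.

Let $D'$ be a component of $H[D\setminus\beta]$. It is smaller than $D$ and lies in a component $J$ of $H-Z$. We have $\partial D'\subseteq\beta$. Every vertex of $\partial D'$ outside $Z$ lies in $J$, so
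$$\partial D'\subseteq(W\cap J)\cup Z.$$
There are two cases.

- If $|W\cap J|\le2K$, then $|\partial D'|<3K$. Apply the induction hypothesis to $D'$. Add the resulting set to $U$, and attach the resulting decomposition to $\beta$ at a bag containing $\partial D'$.
- Otherwise $N(J)\subseteq Z$. Then $N(D')\subseteq W\cup Z$, so $|N(D')|\le4K$. Add all of $D'$ to $U$. Its boundary $\partial D'$ lies in the bag $\beta$.

Distinct components $D'$ are non-adjacent, so the components of $H[U]$ are exactly those produced in the two cases. The attached decompositions overlap only within $\beta$, and each meets $\beta$ in its own set $\partial D'$. Every edge of $H[(D\setminus U)\cup\partial D]$ lies within $\beta$ or is covered by one of them. We have therefore obtained a tree decomposition with the required properties. ∎
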